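# Exact and Second-Order Minimax Two-Stage Confidence Regions for High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aoshima and Yata (2011) gave a two-stage confidence region of given bandwidth for a linear function of high-dimensional means. Its coverage is guaranteed in the limit $p\to\infty$, provided that no eigenvalue dominates. We give a two-stage procedure with the following properties. (1) For normal populations, the *coverage requirement holds exactly*, for every dimension, bandwidth and set of covariance matrices. (2) The expected sample size is asymptotically no larger than the best fixed sample size for known covariance matrices, *uniformly over all eigenvalue structures*. (3) Under an eigenvalue condition weaker than theirs, it is *within an additive constant of the minimax value over all sequential procedures*, even those that know the covariance matrices. The earlier rule can miss this value by a constant factor. (4) For non-normal populations, asymptotic coverage and first-order efficiency hold under fourth-moment conditions, with no eigenvalue condition.

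**Keywords:** Confidence region; Exact consistency; HDLSS; Minimax sample size; Second-order efficiency; Spiked model.

**Subject Classifications:** 62L12, 62H12; 62F25.

## 1. INTRODUCTION

In high-dimension, low-sample-size (HDLSS) data, a sample mean typically lies near a large sphere around the true mean (Hall et al., 2005). A confidence ball of small prescribed radius is then out of reach, but one can still locate the mean in a thin spherical shell. We study how many observations this takes.

Let $\pi_1,\dots,\pi_k$ be independent $p$-variate populations with unknown means $\mu_i$ and unknown covariance matrices $\Sigma_i\ne O$. Let $x_{i1},x_{i2},\dots$ be i.i.d. from $\pi_i$, and put $e_{il}=x_{il}-\mu_i$. The target is $\mu=\sum_i b_i\mu_i$, with known $b_i\neq0$. Given $\delta>0$ and $\alpha\in(0,1)$, put $\beta=1-\alpha$. We must choose the sample sizes, a centre $T$ and a number $\Lambda$ so that

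$$R=\{\mu:\ |\,\|T-\mu\|^2-\Lambda\,|\le\delta\}\tag{1.1}$$

satisfies

$$P(\mu\in R)\ge\beta.\tag{1.2}$$

Define

$$\tau_i=b_i^2\{\mathrm{tr}(\Sigma_i^2)\}^{1/2},\qquad \kappa=\max_i\ \mathrm{tr}(\Sigma_i^4)/\{\mathrm{tr}(\Sigma_i^2)\}^2 .$$

Aoshima and Yata (2011) introduced this problem. Their two-stage rule estimates the total sample size

$$C_{AY}=\sqrt2\,z_{\alpha/2}\Big(\sum_i\tau_i^{1/2}\Big)^2\Big/\delta,\tag{1.3}$$

where $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. Their Theorem 2.4 gives (1.2) in the limit $p\to\infty$, under conditions that force $\kappa\to0$. Their Theorem 2.5 shows, for normal data, that each expected sample size is asymptotically within one of its share of $C_{AY}$. Following Mukhopadhyay and Duggan (1997), they set the pilot size from known lower bounds for the $\tau_i$.

Aoshima and Yata (2015) weakened the conditions for the underlying normal approximation. That approximation fails for strongly spiked eigenvalues; see Aoshima and Yata (2018). For fixed sample sizes, Wang and Xu (2022) obtained asymptotically valid tests under arbitrary covariance matrices. Finite-sample calibrations for normal data, again at fixed sample sizes, were given by Arlot et al. (2010) and Wang (2026). Exact two-stage procedures in the manner of Stein (1945), such as those of Healy (1956) and Aoshima et al. (2002), concern regions of fixed radius. We know of no earlier procedure for (1.1) that is both exact and efficient, and of no sharp lower bound on the sample size.

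We use the following assumptions where indicated. The constant $M$ is fixed.

**(A-i)** Each $\pi_i$ is $N_p(\mu_i,\Sigma_i)$.

**(A-ii)** For each $i$, $E(a^Te_{i1})^4\le M(a^T\Sigma_ia)^2$ for all $a\in\mathbb R^p$, and $\mathrm{Var}\|e_{i1}\|^2\le M\,\mathrm{tr}(\Sigma_i^2)$.

**(A-iii)** $\max_i\tau_i\le M\min_i\tau_i$ and $\kappa\le\kappa_0$, where $\kappa_0=\kappa_0(k,\alpha,M)>0$ is a sufficiently small constant.

**Remark 1.1.** The eigenvalue conditions of Aoshima and Yata (2011) give $\tau_i\asymp p^{1/2}$ and $\kappa\to0$, hence (A-iii) for large $p$. Under each of their distributional assumptions, the sphered principal components have bounded fourth moments, and their mixed fourth moments are those of independent variables. Expanding in these components gives (A-ii).

Our procedure uses several known devices: order statistics as prediction limits (Wilks, 1941), pairing across samples (Scheffé, 1943), random rotations (Langsrud, 2005; Wang, 2026), and a weighted mean with prescribed variance (Stein, 1945). The main work is to show that the best allocation and the best shell can be learned at a cost free of $p$.

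Section 2 identifies the optimal sample size. Section 3 gives the procedure and its properties. Proofs are in the Appendix.

Throughout, $K$ and $c$ denote positive constants that may change from line to line. They depend only on $k$, $\alpha$ and, where these are in force, on $M$ and the constant $\beta_0$ of Section 3.2.

## 2. SAMPLE SIZE DETERMINATION

### 2.1. OPTIMAL FIXED SAMPLE SIZE

For $y\sim N_p(0,\Omega)$ and $v\in[0,1)$, let $H_\Omega(v)$ be the length of the shortest interval that contains $\|y\|^2$ with probability $v$. Let $\mathcal W=\{w: w_i>0,\ \sum_iw_i=1\}$, and put

$$\Sigma_w=\sum_i b_i^2\Sigma_i/w_i,\qquad \sigma_w^2=2\,\mathrm{tr}(\Sigma_w^2).$$

Let $F_w$ and $q_w$ be the distribution and quantile functions of $\|y\|^2$ when $\Omega=\Sigma_w$, with $q_w(0)=0$. Define

$$H(v)=\min_{w\in\mathcal W}H_{\Sigma_w}(v)=\min_{w\in\mathcal W,\ 0\le\gamma<1-v}\{q_w(\gamma+v)-q_w(\gamma)\},\qquad C=\frac{H(\beta)}{2\delta}.\tag{2.1}$$

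Let $\theta^*=(w^*,\gamma^*)$ be a minimizer for $v=\beta$. If the $\Sigma_i$ are known and (A-i) holds, sample means of sizes $\lceil Cw_i^*\rceil$ yield a region satisfying (1.2), by Lemma A.1(a). So fewer than $C+k$ observations suffice.

### 2.2. LOWER BOUND FOR SEQUENTIAL PROCEDURES

A *sequential procedure* decides at each step whether to stop and, if not, which population to sample. It may randomize and may use the true $\Sigma_i$. It stops almost surely, after $N$ observations in total, and reports a region (1.1) with any data-dependent $T$ and $\Lambda$.

**Theorem 2.1.** *Assume (A-i) and fix the $\Sigma_i$. Let a sequential procedure satisfy (1.2) for all $\mu_1,\dots,\mu_k$.*

*(i) If $P(N>n)\le a<\beta$ for all means, then $n\ge H(\beta-a)/(2\delta)$. In particular, every fixed total sample size is at least $C$.*

*(ii) If (A-iii) holds, or if the $\Sigma_i$ are proportional (as when $k=1$), then*

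$$\sup_{\mu_1,\dots,\mu_k}E(N)\ge C.$$

This is an analogue for shells of the theorem of Stein and Wald (1947) on intervals of fixed width. The proof follows the Bayes method of Wolfowitz (1950).

## 3. TWO-STAGE PROCEDURE FOR CONFIDENCE REGION

### 3.1. PROCEDURE AND EXACT CONSISTENCY

Choose integers $\nu\ge\ell\ge\max(k,3)$ with $\alpha(\nu+1)\ge2$, and a number $\varepsilon$ with

$$\alpha/(4\sqrt\ell)\le\varepsilon\le\alpha/(4\log\ell).$$

Put $m=\ell+\nu+4$, $A=\{3,\dots,\ell+3\}$ and $B=\{\ell+4,\dots,m\}$. A *contrast* on $A$ or $B$ is a unit vector $u$, indexed by that block, whose entries sum to zero. Write

$$y_u(w)=\sum_i b_iw_i^{-1/2}\sum_l u_lx_{il}.$$

On $B$ we use the orthonormal contrasts $u_1,\dots,u_\nu$, where the $l$th entry of $u_j$ is $\{2/(\nu+1)\}^{1/2}\cos\{\pi j(l-1/2)/(\nu+1)\}$.

**1.** Draw $m$ pilot observations from each population. With the data fixed and $u$ uniform on the contrasts on $A$, let $\hat F_w$ and $\hat q_w$ be the distribution and quantile functions of $\|y_u(w)\|^2$. Let $\hat\theta=(\hat w,\hat\gamma)$ be the lexicographically first minimizer of the continuous function

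$$\hat W(w,\gamma)=\hat q_w(\gamma+\beta)-\hat q_w(\gamma)\quad\text{on}\quad\Theta_\ell=\{w\in\mathcal W:\min_iw_i\ge1/\ell\}\times[\varepsilon,\alpha-\varepsilon].\tag{3.1}$$

From block $B$ compute $V_j=\|y_{u_j}(\hat w)\|^2$, with order statistics $V_{(1)}\le\dots\le V_{(\nu)}$. Put

$$d=\lceil\beta(\nu+1)\rceil,\qquad r=\min\{\lceil\hat\gamma(\nu+1)\rceil,\ \nu-d\},\qquad D=V_{(r+d)}-V_{(r)},$$

$$t=\max\Big\{\frac{D}{2\delta},\ \frac{m}{\min_i\hat w_i}\Big\},\qquad N_i=\lceil t\hat w_i\rceil,\qquad N=\sum_iN_i.\tag{3.2}$$

**2.** Draw $N_i-m$ further observations from $\pi_i$, and let $\bar x_i$ be the mean of all $N_i$ observations. Report the region (1.1) with

$$T=\sum_ib_i\{\bar x_i+c_i(x_{i1}-x_{i2})\},\quad c_i=\Big\{\frac12\Big(\frac1{t\hat w_i}-\frac1{N_i}\Big)\Big\}^{1/2},\quad\Lambda=\frac{V_{(r)}+V_{(r+d)}}{2t}.\tag{3.3}$$

The term $c_i$ compensates for rounding, and $0\le c_i\le1/N_i$.

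**Theorem 3.1.** *Assume (A-i). The procedure (3.1)–(3.3) satisfies $P(\mu\in R)\ge1-\alpha$ for all $p$, $\delta$, $\mu_i$ and $\Sigma_i$.*

**Remark 3.1.** The proof applies to any $\hat\theta\in\Theta_\ell$ computed from the contrasts on $A$ and independent random numbers. Solving (3.1) approximately, for instance by Monte Carlo, therefore preserves exact consistency.

### 3.2. FIRST- AND SECOND-ORDER EFFICIENCY

Efficiency requires that the pilot sample not be too large. We assume the following for a fixed $\beta_0\in(0,\beta)$.

**(A-iv)** $2\delta m\le\min_iH_{b_i^2\Sigma_i}(\beta_0)$.

If lower bounds $\tau_{i\star}\le\tau_i$ are known, Lemma A.1(b) shows that (A-iv) holds for

$$m=\big\lfloor\beta_0^2\min_i\tau_{i\star}/(18\delta)\big\rfloor.\tag{3.4}$$

**Theorem 3.2.** *Assume (A-i) and (A-iv). For all $p$, $\delta$ and $\Sigma_i$,*

$$1-\alpha\le P(\mu\in R)\le1-\alpha+K/\nu\qquad\text{and}\qquad E(N)\le C+k+K\varepsilon C.$$

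For example, $\varepsilon=\alpha/(4\sqrt\ell)$ and $\ell\asymp C$ give $E(N)\le C+O(C^{1/2})$, however strong the spikes are.

**Theorem 3.3.** *Assume (A-i), (A-iii) and (A-iv). Then*

$$0\le E(N)-C\le k+KC/\ell.$$

*Hence, if $\ell\asymp C$, no sequential procedure satisfying (1.2) saves more than a bounded number of observations in maximum expected sample size, even if it knows the $\Sigma_i$.*

### 3.3. NON-NORMAL POPULATIONS

In the next theorem, $p$, $\delta$ and the populations may vary arbitrarily with $\ell$.

**Theorem 3.4.** *Assume (A-ii). Take $\varepsilon=\alpha/(4\log\ell)$ and let $\ell\to\infty$. Suppose that either $\ell/\nu\to0$ or (A-iii) holds. Then*

$$\liminf P(\mu\in R)\ge1-\alpha.$$

*If (A-iv) also holds, then $P(\mu\in R)\to1-\alpha$ and $N/C\to1$ in probability.*

The experimenter controls $\ell/\nu$, so the first alternative places no condition on the eigenvalues. In the original setting, one choice of the tuning constants gives all the conclusions together.

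**Corollary 3.1.** *Assume (A-ii), $\tau_i\asymp p^{1/2}$, $\kappa\to0$ and $\delta=o(p^{1/2})$. Let known bounds $\tau_{i\star}\le\tau_i$ satisfy $\tau_{i\star}\asymp\tau_i$. Use (3.4) with $\ell=\lfloor m/2\rfloor-2$ and $\varepsilon=\alpha/(4\log\ell)$. Then $P(\mu\in R)\to1-\alpha$ and $N/C\to1$ in probability as $p\to\infty$. Under (A-i), (1.2) holds whenever $m$ is large enough to define the procedure, and $E(N)-C=O(1)$.*

**Remark 3.2.** The results have the following limits.

- The constants $K$ and $\kappa_0$ are not evaluated. The constant 1 in Theorem 2.5 of Aoshima and Yata (2011) refers to a different benchmark, $C_{AY}$.
- Outside (A-iii), we do not prove that $E(N)-C$ is bounded. If the $\Sigma_i$ are also non-proportional, our only lower bound is Theorem 2.1(i).
- The variance bound in (A-ii) excludes some elliptical populations that the fixed-sample test of Wang and Xu (2022) allows.

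### 3.4. EXAMPLES

If $\kappa\to0$, Lemma A.1(e) gives $C\sim z_{\alpha/2}\min_w\sigma_w/\delta$. Take $k=2$, $b_1=-b_2=1$ and

$$\Sigma_1=\mathrm{diag}(I_{p/2},aI_{p/2}),\qquad\Sigma_2=\mathrm{diag}(aI_{p/2},I_{p/2}),$$

with $a>0$ fixed. These matrices satisfy the eigenvalue conditions of Aoshima and Yata (2011). By symmetry and convexity, $\sigma_w$ is least at $w=(1/2,1/2)$. Hence

$$C/C_{AY}\to(1+a)/\{2(1+a^2)\}^{1/2}.$$

The limit is $0.774$ for $a=0.1$ and tends to $2^{-1/2}$ as $a\to0$. So the earlier rule is in general not first-order optimal.

Next take one normal population with $b_1=1$, $\Sigma_1=\mathrm{diag}(p,1,\dots,1)$, $\delta=o(p^{1/2})$ and $\alpha=0.01$. With $n=\lceil C_{AY}\rceil$, the shell around the sample mean with $\Lambda=\mathrm{tr}(\Sigma_1)/n$ has limiting coverage

$$P(|\chi_1^2-1|\le\sqrt2\,z_{0.005})\approx0.969.$$

Its error rate is about three times the nominal one, whereas Theorem 3.1 guarantees coverage $0.99$.

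## APPENDIX

By rescaling the data and $\delta$, we assume $\max_i\tau_i=1$. Since $\mathrm{tr}(\Sigma_i\Sigma_j)\ge0$,

$$1\le\max_i\frac{\tau_i}{w_i}\le\frac{\sigma_w}{\sqrt2}\le\sum_i\frac{\tau_i}{w_i},\qquad\lambda_{\max}(\Sigma_w)\le k\kappa^{1/4}\sigma_w.\tag{A.1}$$

Write $H_*=H(\beta)$, $W(w,\gamma)=q_w(\gamma+\beta)-q_w(\gamma)$ and $t_0=m/\min_i\hat w_i$. Also put

$$G(w,x)=F_w(\mathrm{tr}\Sigma_w+x),\quad\hat G(w,x)=\hat F_w(\mathrm{tr}\Sigma_w+x),\quad\eta=\sup_{w\in\mathcal W,\,x}|\hat F_w(x)-F_w(x)|.$$

**Lemma A.1.** *Let $Q=\|y\|^2$ with $y\sim N_p(0,\Omega)$ and $\Omega\ne O$. Let $F$ and $q$ be its distribution and quantile functions. Put $\sigma^2=2\mathrm{tr}(\Omega^2)$ and $L(h)=\sup_xP(x\le Q\le x+h)$.*

*(a) If $y'\sim N_p(a,\Omega')$ with $\Omega'\succeq\Omega$, then $P(x\le\|y'\|^2\le x+h)\le L(h)$.*

*(b) $L(h)\le3h^{1/2}\{\mathrm{tr}(\Omega^2)\}^{-1/4}$. The function $H_\Omega=L^{-1}$ is convex, and*
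$$v^2\{\mathrm{tr}(\Omega^2)\}^{1/2}/9\le H_\Omega(v)\le2\sigma(1-v)^{-1/2}.$$

*(c) The function $x\mapsto q(e^x)$ is convex on $x<0$.*

*(d) On $[a,1-a]$, $q$ is $K_a\sigma$-Lipschitz, where $K_a$ depends only on $a>0$.*

*(e) $|F(\mathrm{tr}\,\Omega+\sigma x)-\Phi(x)|\le K\lambda_{\max}(\Omega)/\sigma$. Also $1-F(\mathrm{tr}\,\Omega+\sigma x)\ge c_x$, where $c_x>0$ depends only on $x$.*

*Proof.* Write $Q=\sum_j\lambda_jz_j^2$, where $\lambda_1$ is the largest eigenvalue.

(a) By conditioning on an independent $N_p(0,\Omega'-\Omega)$ summand, we may assume $\Omega'=\Omega$. By its Poisson mixture representation, a noncentral $\chi^2_1$ variable is distributed as a central one plus an independent variable. So $\|y'\|^2$ is distributed as $Q$ plus an independent variable, which gives (a).

(b) The characteristic function of $Q$ satisfies $|\varphi(\omega)|\le\{4\omega^2\mathrm{tr}(\Omega^2)\}^{-1/4}$. Esseen's inequality (Petrov, 1995, Chapter 1) states that $L(h)\le(96/95)^2h\int_{|\omega|\le1/h}|\varphi|$. This gives the bound on $L$ and the lower bound on $H_\Omega$. The upper bound is Chebyshev's inequality.

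A sum of independent gamma variables is self-decomposable, hence unimodal (Yamazato, 1978). So $L(h)$ is the integral over $[0,h]$ of the decreasing rearrangement of the density. Thus $L$ is concave and its inverse is convex.

(c) By Prékopa (1973), $\log P(\|y\|\le s)$ is concave in $s$. It is also increasing, so substituting $s=\sqrt x$ shows that $\log F$ is concave. Its inverse is therefore convex.

(d) Let $x\in[q(a),q(1-a)]$. By unimodality, the density $f$ is at most $f(x)$ on one of $[q(a/2),x]$ and $[x,q(1-a/2)]$. That interval has probability at least $a/2$. By Chebyshev's inequality, its length is at most $2\sigma(2/a)^{1/2}$. Hence $f(x)\ge1/(K_a\sigma)$.

(e) The first claim is the Berry–Esseen theorem. It gives the second when $\lambda_1/\sigma$ is below a threshold depending on $x$. Otherwise, intersect the independent events $\lambda_1(z_1^2-1)>(|x|+2)\sigma$ and $\sum_{j>1}\lambda_j(z_j^2-1)\ge-2\sigma$. The latter has probability at least $3/4$. □

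By (a) and homogeneity, $H_{\Sigma_w}(v)$ is continuous in $w$. For $v>0$ it diverges at the boundary of $\mathcal W$, by (b). So the minimum in (2.1) exists, and $c\le H_*\le K$.

We will use the following **localization**. Suppose that an interval of length at most $K_1$ has $F_w$-probability at least $v_1>0$. Then $\sigma_w$ is bounded by (b), and the interval lies within a bounded distance of $\mathrm{tr}\Sigma_w$ by Chebyshev's inequality. By (e) and (A.1), there is $c_0>0$ such that:

- $F_w\le1-2c_0$ at the right endpoint;
- if $\min_i\tau_i\ge1/M$ and $\kappa$ is small enough, then also $F_w\ge2c_0$ at the left endpoint, and $\min_iw_i\ge2c_0$.

Fix $c_0$ for $v_1=\beta/2$ and a constant $K_1\ge H_*+1$. Put

$$\mathcal W_0=\{w\in\mathcal W:\min_iw_i\ge c_0\},\qquad\Theta_0=\mathcal W_0\times[c_0,\alpha-c_0].$$

Under (A-iii), $\theta^*\in\Theta_0$.

The next lemma is deterministic and does not use normality of the data.

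**Lemma A.2.** *There are constants $\ell_0$ and $\eta_0>0$ such that, if $\ell\ge\ell_0$ and $\eta\le\eta_0$, then $\sigma_{\hat w}\le K$, $\hat\gamma\le\alpha-c_0$ and*

$$q_{\hat w}(\hat\gamma+\beta+\varepsilon)-q_{\hat w}(\hat\gamma-\varepsilon/2)\le H_*+K(\eta+\varepsilon)^2/\varepsilon.\tag{A.2}$$

*Under (A-iii), also $\hat\theta\in\Theta_0$.*

*Proof.* Put $\xi=\eta+\varepsilon$, which we may take as small as needed. We have $|F_w(\hat q_w(v))-v|\le\eta$ for all $w$ and $v$.

Let $w_i'=(1-k/\ell)w_i^*+1/\ell$. By Lemma A.1(a),

$$H_{\Sigma_{w'}}(\beta)\le H_*/(1-k/\ell)\le H_*+K\xi.$$

Let $\gamma'$ be optimal for $w'$. Localization gives $\gamma'\le\alpha-2c_0$, so $(w',\gamma'+\xi)\in\Theta_\ell$. By Lemma A.1(d),

$$\hat W(\hat\theta)\le\hat W(w',\gamma'+\xi)\le q_{w'}(\gamma'+\beta+2\xi)-q_{w'}(\gamma')\le H_*+K\xi.$$

The interval $[\hat q_{\hat w}(\hat\gamma),\hat q_{\hat w}(\hat\gamma+\beta)]$ has $F_{\hat w}$-probability at least $\beta-2\eta$. Localization now gives every claim except (A.2).

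Write $q=q_{\hat w}$. Since $q(\hat\gamma+\beta-\xi)-q(\hat\gamma+\xi)\le\hat W(\hat\theta)$, Lemma A.1(d) gives

$$q(\hat\gamma+\beta+2\xi)-q(\hat\gamma+\xi)\le H_*+K\xi.\tag{A.3}$$

Subtracting $W(\hat w,\hat\gamma+2\xi)\ge H_*$ yields $q(\hat\gamma+2\xi)-q(\hat\gamma+\xi)\le K\xi$. By Lemma A.1(c) and $\hat\gamma\ge\varepsilon$,

$$q(\hat\gamma+\xi)-q(\hat\gamma-\varepsilon/2)\le K\xi\,\frac{\log\{(\hat\gamma+\xi)/(\hat\gamma-\varepsilon/2)\}}{\log\{(\hat\gamma+2\xi)/(\hat\gamma+\xi)\}}\le K\xi\,\frac{3\xi/\hat\gamma}{\xi/(\hat\gamma+2\xi)}\le\frac{9K\xi^2}{\varepsilon}.$$

Adding this to (A.3) proves (A.2). □

**Lemma A.3.** *Let $\kappa$ be below a small constant depending only on $k$. On $\mathcal W_0\times\mathbb R$, the derivatives of $G$ up to order three are bounded by $K$. Under (A-i) and for $\ell\ge\ell_0$, $\hat G$ is almost surely $C^1$ there, and*

$$\zeta=\sup_{\mathcal W_0\times\mathbb R}\big(|\hat G-G|+\|\nabla\hat G-\nabla G\|\big)\quad\text{satisfies}\quad E\zeta^2\le K/\ell.$$

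*The same holds, with other constants, for any smaller $c_0>0$. Moreover, under (A-i) and with no condition on $\kappa$,*

$$E\exp(c\ell\eta^2)\le K.\tag{A.4}$$

*Proof.* **Step 1: proof of (A.4).** An orthonormal basis of contrasts on $A$ produces $\ell$ i.i.d. copies of $(y_1,\dots,y_k)$, where the $y_i\sim N_p(0,\Sigma_i)$ are independent. The events $\|\sum_ib_iw_i^{-1/2}y_i\|^2\le x$ are half-spaces in the inner products $y_i^Ty_j$. Their Vapnik–Chervonenkis dimension is thus bounded in terms of $k$.

The uniform error $\eta'$ of the empirical distribution functions therefore satisfies $E\eta'\le K\ell^{-1/2}$ and $P(\eta'>E\eta'+x)\le e^{-2\ell x^2}$ (Devroye and Lugosi, 2001, Chapters 2–4). Averaging these empirical distribution functions over a uniformly random basis gives $\hat F_w$. Jensen's inequality then gives (A.4).

**Step 2: a Gaussian integral.** Let $z$ be standard normal, $\Gamma$ symmetric, and $P$ a polynomial of degree at most $2n$. Then

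$$|E\,P(z)e^{\mathrm iz^T\Gamma z}|\le\|P\|_2\,\{1+4\mathrm{tr}(\Gamma^2)\}^{n/2}\det(I+4\Gamma^2)^{-1/4}.\tag{A.5}$$

To see this, diagonalize $\Gamma$. In one variable, the odd Hermite coefficients of $e^{\mathrm isz^2}$ vanish. The normalized coefficient of order $2a$ is

$$(1-2\mathrm is)^{-1/2}\,\frac{(2a-1)!!}{\sqrt{(2a)!}}\Big(\frac{2\mathrm is}{1-2\mathrm is}\Big)^a,$$

whose squared modulus is at most $(1+4s^2)^{-1/2}(4s^2)^a$. Multiply over coordinates and sum over multi-indices with $\sum_j a_j\le n$. The Cauchy–Schwarz inequality gives (A.5).

**Step 3: variance of a rotation average.** For standard normal $z=(z_1,\dots,z_k)\in\mathbb R^{kp}$, let

$$X_w(z)=\Big\|\sum_ib_iw_i^{-1/2}\Sigma_i^{1/2}z_i\Big\|^2-\mathrm{tr}\Sigma_w.$$

Use $w_1,\dots,w_{k-1}$ as coordinates. On $\mathcal W_0$, the $w$-derivatives of $X_w$ are centred quadratic forms with bounded $L^2$ norms. Their higher moments are bounded by hypercontractivity (Janson, 1997, Chapter 5).

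Put $n=k+2$. Let $g$ be any $w$-derivative, of order at most $k+1$, of $e^{\mathrm i\omega X_w}$ or of $(\partial_{w_j}X_w)e^{\mathrm i\omega X_w}$. Then $g=Pe^{\mathrm i\omega X_w}$, where $P$ is an even polynomial of degree at most $2n$ and $\|P\|_4\le K(1+|\omega|)^n$.

Write $e_{il}=\Sigma_i^{1/2}z_{il}$ and $z_u=(\sum_lu_lz_{il})_{i\le k}$. Let $\hat g$ be the average of $g(z_u)$ over the contrasts $u$ on $A$, so that $E\hat g=Eg$. We claim that

$$|Eg|^2+\ell\,E|\hat g-Eg|^2\le K(1+|\omega|)^{-8}.\tag{A.6}$$

Let $z,z'$ be jointly standard normal with cross-covariance $\rho I$. Since $g$ is even, Mehler's formula gives

$$\Psi(\rho):=E\,g(z)\overline{g(z')}=\sum_{j\ge0}\rho^{2j}\|g_{2j}\|_2^2,$$

where $g_{2j}$ is the Hermite component of degree $2j$. Thus $E|\hat g-Eg|^2=E\Psi(\rho)-\Psi(0)$, where $\rho=u^Tu'$ for independent uniform contrasts. Here $\rho^2\sim\mathrm{Beta}(1/2,(\ell-1)/2)$. Hence $E\rho^2=1/\ell$, and rescaling the beta integral gives $P(1-\rho^2<s)\le s^{(\ell-1)/2}$.

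Take $s=1/(2+|\omega|)$ and $\rho_0^2=1-s\ge1/2$. The coefficients of $\Psi$ are nonnegative, so $\Psi(\rho)-\Psi(0)\le2\rho^2\Psi(\rho_0)$ for $|\rho|\le\rho_0$. Therefore

$$|Eg|^2\le\Psi(\rho_0),\qquad E|\hat g-Eg|^2\le2\Psi(\rho_0)/\ell+s^{(\ell-1)/2}\|P\|_2^2.\tag{A.7}$$

At correlation $\rho_0$, the vectors $z+z'$ and $z-z'$ are independent. It follows that $X_w(z)-X_w(z')$ is a Gaussian quadratic form with eigenvalues $\pm\sqrt s\,\lambda_j$, where the $\lambda_j$ are the eigenvalues of $\Sigma_w$. By (A.5),

$$\Psi(\rho_0)\le K(1+|\omega|)^{4n}\prod_j(1+4\omega^2s\lambda_j^2)^{-1/2}.$$

Let $J=8n+16$. For small $\kappa$, (A.1) gives $\lambda_j^2\le\mathrm{tr}(\Sigma_w^2)/J$ and $\mathrm{tr}(\Sigma_w^2)\ge1$. By concavity of $\log(1+x)$, the product is at most

$$(1+4\omega^2s/J)^{-J/2}\le K(1+|\omega|)^{-J/2}.$$

With (A.7), this proves (A.6) for $\ell\ge4n+17$. The bound on $|Eg|$ involves neither the data nor $\ell$.

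**Step 4: inversion.** Fourier inversion gives

$$\partial_xG=\frac1{2\pi}\int e^{-\mathrm i\omega x}Ee^{\mathrm i\omega X_w}d\omega,\qquad\partial_{w_j}G=-\frac1{2\pi}\int e^{-\mathrm i\omega x}E\{(\partial_{w_j}X_w)e^{\mathrm i\omega X_w}\}d\omega.$$

By (A.6), these integrals can be differentiated twice more, with bounded results.

On the $(k-1)$-dimensional simplex $\mathcal W_0$, Sobolev's inequality bounds a supremum by the $L^2$ norms of derivatives of order at most $k$. So for the two integrands above, (A.6) gives

$$\big\|\sup_w|\hat g-Eg|\,\big\|_2\le K\ell^{-1/2}(1+|\omega|)^{-4}.$$

This is integrable in $\omega$. The inversion formulas therefore hold almost surely for $\hat G$, with $\hat g$ in place of $Eg$. Minkowski's inequality and (A.4) give $E\zeta^2\le K/\ell$. □

**Lemma A.4.** *Under (A-iii),*

$$W(\theta)-H_*\ge c\|\theta-\theta^*\|^2\quad\text{on }\Theta_0,\tag{A.8}$$

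*and for some $s\ge0$,*

$$H(v)\ge H_*+s(v-\beta)\quad\text{for all }v\in[0,1).\tag{A.9}$$

*Proof.* If no $\kappa_0$ and $c$ work, there is a sequence of counterexamples with $\kappa\to0$ and $c\to0$. Pass to a subsequence along which $b_i^2b_j^2\mathrm{tr}(\Sigma_i\Sigma_j)\to a_{ij}$. Then $a_{ij}\ge0$ and $a_{ii}\ge M^{-2}$.

The function $\sigma(w)^2=2\sum_{i,j}a_{ij}/(w_iw_j)$ has a positive definite Hessian and diverges at the boundary of $\mathcal W$. It thus has a unique, nondegenerate minimizer $w^\infty$.

By Lemma A.1(e), $G(w,x)\to\Phi(x/\sigma(w))$. By Lemma A.3 and the Arzelà–Ascoli theorem, the convergence holds in $C^2$ on compact sets. The implicit function theorem gives

$$q_w(\gamma+v)-q_w(\gamma)\to\sigma(w)\{\Phi^{-1}(\gamma+v)-\Phi^{-1}(\gamma)\}$$

in $C^2$ on compact subsets of $\{w\in\mathcal W,\ 0<\gamma<\gamma+v<1\}$. For each $v$, the limit has the unique minimizer $(w^\infty,(1-v)/2)$, with positive definite Hessian.

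By localization, the minimizers of the left side eventually stay in a compact set, locally uniformly in $v$. So they converge to that point. This gives (A.8) with a fixed $c>0$ for all late terms: use strong convexity near the limit point and uniform convergence away from it.

It also gives $H(v)\to H^\infty(v)=2\sigma(w^\infty)\Phi^{-1}\{(1+v)/2\}$. By monotonicity, the convergence is uniform on each $[0,v_1]$ with $v_1<1$. By the implicit function theorem, it holds in $C^2$ near $\beta$.

Since $(H^\infty)''>0$ on $(0,1)$, the function $H$ eventually lies above its tangent at $\beta$ on $[0,v_1]$. Choose $v_1$ so that $H^\infty(v_1)$ exceeds the value of the limiting tangent at 1. Monotonicity then extends the inequality to $[0,1)$. So (A.9) also holds for all late terms, a contradiction. □

**Proof of Theorem 2.1.** Give the means independent priors $N_p(0,\Sigma_i/n_0)$, with $n_0>0$. Let $N_i$ be the number of observations taken from $\pi_i$. The sampling and stopping rules do not affect the posterior. At stopping, $\mu$ therefore has a normal posterior with covariance matrix

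$$\sum_i\frac{b_i^2\Sigma_i}{N_i+n_0}=\frac{\Sigma_w}{N+kn_0},\qquad w_i=\frac{N_i+n_0}{N+kn_0}.$$

Let $\Pi$ be the posterior probability of $R$. By Lemma A.1(a), whatever $T$ and $\Lambda$ are, $\Pi<1$ and

$$H(\Pi)\le H_{\Sigma_w}(\Pi)\le2\delta(N+kn_0).$$

Under the joint law of the means and the data, (1.2) gives $E\Pi\ge\beta$.

(i) We have $E\{\Pi I(N\le n)\}\ge\beta-a$. So with positive probability $N\le n$ and $\Pi\ge\beta-a$. Hence $H(\beta-a)\le2\delta(n+kn_0)$. Let $n_0\to0$.

(ii) Under (A-iii), (A.9) holds by Lemma A.4. For proportional $\Sigma_i$ it holds because $H$ is a multiple of the convex function $H_{\Sigma_1}$. Thus $2\delta\{E(N)+kn_0\}\ge EH(\Pi)\ge H_*$. The prior average of $E(N)$ is at most its supremum. Let $n_0\to0$. □

**Proof of Theorem 3.1.** Let $\mathcal G$ be generated by all contrasts of the data within $A$ and within $B$. The quantities $\hat\theta$, $V_j$, $t$ and $N_i$ are $\mathcal G$-measurable. By normality, $\mathcal G$ is independent of the block sums and of the observations outside the blocks.

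Since $N_i\ge m$, the mean $\bar x_i$ involves the observations in $A$ and $B$ only through $N_i$ and the block sums. Also, $\bar x_i$ and $x_{i1}-x_{i2}$ are conditionally uncorrelated given $\mathcal G$. Hence, given $\mathcal G$,

$$T-\mu\sim N_p\Big(0,\ \sum_ib_i^2(N_i^{-1}+2c_i^2)\Sigma_i\Big)=N_p(0,\Sigma_{\hat w}/t).$$

So $V_0=t\|T-\mu\|^2$ has conditional distribution $F_{\hat w}$.

Given only the contrasts on $A$, the variables $V_0,V_1,\dots,V_\nu$ are therefore i.i.d. and continuous, and $r$ is fixed. The rank of $V_0$ is uniform, so

$$P(V_{(r)}\le V_0\le V_{(r+d)})=d/(\nu+1)\ge\beta.\tag{A.10}$$

Since $D\le2\delta t$, this event implies $\mu\in R$. □

**Proof of Theorem 3.2.** Let $E_A$ and $P_A$ denote conditioning on block $A$. Write $q=q_{\hat w}$ and $V_{(j)}=q(U_{(j)})$, where the $U_{(j)}$ are uniform order statistics.

Suppose that $D<2\delta t_0$, and let $i$ minimize $\hat w_i$. Since $\Sigma_{\hat w}\succeq b_i^2\Sigma_i/\hat w_i$, Lemma A.1(a) and (A-iv) give

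$$F_{\hat w}(V_{(r+d)})-F_{\hat w}(V_{(r)})\le\beta_0.\tag{A.11}$$

The left side has the $\mathrm{Beta}(d,\nu+1-d)$ law, with mean at least $\beta$ and variance at most $1/\nu$. So $P_A(D<2\delta t_0)\le K/\nu$. Off this event, $\{\mu\in R\}$ coincides with the event in (A.10). This proves the coverage bounds.

By (A-iv) and Lemma A.1(b), $2\delta t_0\le K\sigma_{\hat w}$. Hence

$$2\delta E_A(t)\le E_A(D)+K\sigma_{\hat w}/\nu.\tag{A.12}$$

At least $\min(j,\nu+1-j)$ of the $V$'s are as far from $\mathrm{tr}\Sigma_{\hat w}$ as $V_{(j)}$ is. Therefore

$$E_A(V_{(j)}-\mathrm{tr}\Sigma_{\hat w})^2\le\nu\sigma_{\hat w}^2/\min(j,\nu+1-j).\tag{A.13}$$

Both $r$ and $\nu+1-r-d$ are at least $\max\{1,\varepsilon(\nu+1)-2\}\ge\varepsilon\nu/3$. Also $\sigma_{\hat w}\le K\ell$. So (A.12) is always at most $K\ell^2$. This covers $\ell<\ell_0$. By (A.4), it also shows that $\{\eta>\eta_0\}$ contributes at most $K/\ell$ to $2\delta E(t)$.

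Now let $\eta\le\eta_0$ and $\ell\ge\ell_0$. Take $\ell_0$ large enough that $\varepsilon\nu\ge3$, so that $r=\lceil\hat\gamma(\nu+1)\rceil$. Then

$$E_A\log U_{(r)}=-\sum_{j=r}^\nu j^{-1}\ge\log\frac{r-1}\nu\ge\log(\hat\gamma-\varepsilon/2).$$

Lemma A.1(c) and Jensen's inequality give $E_AV_{(r)}\ge q(\hat\gamma-\varepsilon/2)$.

The variable $U_{(r+d)}$ has mean $\hat\gamma+\beta+O(\nu^{-1})$. Its second and fourth central moments are $O(\nu^{-1})$ and $O(\nu^{-2})$. Since $\hat\gamma+\beta\le1-c_0$, it leaves $[\beta/2,1-c_0/2]$ with probability $O(\nu^{-2})$. By (A.13) and the Cauchy–Schwarz inequality, that event contributes $O(\nu^{-1})$ to $E_A|V_{(r+d)}-q(\hat\gamma+\beta)|$. Its complement contributes $O(\nu^{-1/2})$, by Lemma A.1(d).

Now (A.2) and (A.12) give $2\delta E_A(t)\le H_*+K(\eta+\varepsilon)^2/\varepsilon$. Since $E\eta^2\le K/\ell\le K\varepsilon^2$, we obtain $2\delta E(t)\le H_*+K\varepsilon$. The result follows from $N\le t+k$ and $H_*\ge c$. □

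**Proof of Theorem 3.3.** The law of $N$ does not depend on the means. So Theorems 2.1(ii) and 3.1 give $E(N)\ge C$.

For the upper bound, it suffices as in the previous proof to consider $\ell\ge\ell_0$ and $\eta\le\eta_0$. Then $\hat\theta$ and $\theta^*$ lie in $\Theta_0\subset\Theta_\ell$.

Consider $w\in\mathcal W_0$ and quantile levels in $[c_0/2,1-c_0/2]$. There $\partial_xG\ge c$ by Lemma A.1(d), so $|q_w''|\le K$ by Lemma A.3. Expand $q_{\hat w}$ to second order at $\hat\gamma$ and at $\hat\gamma+\beta$. Treating the tails as in the previous proof, we get

$$E_A(D)\le W(\hat\theta)+K/\nu.\tag{A.14}$$

The gradient of $q_w(v)-\mathrm{tr}\Sigma_w$ in $(w,v)$ is $(-\nabla_wG,1)/\partial_xG$, evaluated at that centred quantile. Suppose that $\zeta$ is below a small constant. Then $|\hat q_w(v)-q_w(v)|\le K\zeta$ for $v\in[c_0,1-c_0]$, and the same gradient formula holds for $\hat q_w$ with $\hat G$. Since $\nabla G$ is Lipschitz, $\|\nabla\hat W-\nabla W\|\le K\zeta$ on the convex set $\Theta_0$.

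By (A.8) and $\hat W(\hat\theta)\le\hat W(\theta^*)$,

$$c\|\hat\theta-\theta^*\|^2\le W(\hat\theta)-H_*\le(W-\hat W)(\hat\theta)-(W-\hat W)(\theta^*)\le K\zeta\|\hat\theta-\theta^*\|.$$

Hence $W(\hat\theta)\le H_*+K\zeta^2$. This also holds for larger $\zeta$, because $W\le K$ on $\Theta_0$. By (A.12), (A.14) and Lemma A.3, $2\delta E(t)\le H_*+K/\ell$. The result follows as before. □

The next lemma is a Lindeberg replacement argument of a known type; see Rotar' (1979) and Wang and Xu (2022).

**Lemma A.5.** *Assume (A-ii). Let $Y=\sum_{i,l}a_{il}e_{il}$ be a nonzero finite sum with fixed weights such that $a_{il}^2\le\Delta\sum_{l'}a_{il'}^2$, where $\Delta\le1$. Let $Y'$ be another such sum. Put*

$$S(Y)=\|Y\|^2-\sum_{i,l}a_{il}^2(\|e_{il}\|^2-\mathrm{tr}\Sigma_i).$$

*The joint distribution functions of $(\|Y\|^2,\|Y'\|^2)$ and of $(S(Y),S(Y'))$ are both within $K\Delta^{1/14}$ of that of $(\|Y\|^2,\|Y'\|^2)$ under (A-i).*

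*Proof.* Let $\Omega=\mathrm{Cov}(Y)$, scaled so that $\mathrm{tr}(\Omega^2)=1$, and scale $Y'$ likewise. Under either (A-i) or (A-ii), $E\{\|Y\|^2-S(Y)\}^2\le K\Delta$.

Replace the $e_{il}$ one at a time by normal vectors with the same covariance matrices. The variable $S(Y)$ depends on $e_{il}$ only through $2a_{il}e_{il}^TY_-$, where $Y_-$ is the sum of the other terms. By independence, $E(h^TY_-)^4\le K(h^T\Omega h)^2$ for all $h$. Minkowski's inequality in an eigenbasis of $\Sigma_i$ then gives

$$E(a_{il}e_{il}^TY_-)^4\le Ka_{il}^4E(Y_-^T\Sigma_iY_-)^2\le Kv_{il}^2,\qquad v_{il}=a_{il}^2\mathrm{tr}(\Sigma_i\Omega).$$

Here $\sum v_{il}=1$ and $v_{il}\le\Delta$. The same holds for $Y'$.

Take a smooth approximation, at scale $s$, to the indicator of a quadrant. In each replacement, the Taylor terms of orders one and two have equal expectations. The remainders total at most $K\Delta^{1/2}s^{-3}$. Chebyshev's inequality and Lemma A.1(b) bound the whole error by $K(\Delta^{1/2}s^{-3}+\Delta s^{-2}+s^{1/2})$. Take $s=\Delta^{1/7}$. □

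**Proof of Theorem 3.4.** **Step 1: the pilot sample.** We compare two contrasts at a time, as is usual for randomization distributions; cf. Wang (2026). Under normality, orthogonal contrasts give independent values. By Lemma A.5, the empirical distribution function from $n$ orthonormal contrasts thus has mean squared error at most $1/n+K\overline{\Delta^{1/14}}$ at each $(w,x)$. The bar denotes the average over pairs of contrasts.

For the cosine contrasts, $\Delta\le2/\nu$. For a pair from a uniformly random basis on $A$, $E\Delta^2\le2E\sum_lu_l^4\le K/\ell$. By Jensen's inequality,

$$E\{\hat F_w(x)-F_w(x)\}^2\le K\ell^{-1/28}.$$

To make this uniform, let $v$ be the unit vector with $v_i\propto(\tau_i/w_i)^{1/2}$. With $y_i=\sum_lu_le_{il}$,

$$\frac{\|y_u(w)\|^2-\mathrm{tr}\Sigma_w}{\sum_i\tau_i/w_i}=v^TZv,\qquad Z_{ij}=\frac{b_ib_j(y_i^Ty_j-Ey_i^Ty_j)}{(\tau_i\tau_j)^{1/2}},\qquad E\|Z\|^2\le K.$$

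Moving $v$ by at most $h^2$ changes $v^TZv$ by at most $2h^2\|Z\|$. So the change exceeds $h$ only on the event $\|Z\|>1/(2h)$, which does not depend on $v$ and has probability at most $Kh^2$. Under normality, an interval of length $h$ contains $v^TZv$ with probability at most $Kh^{1/2}$.

Use a net of $O(h^{-2k})$ directions and $O(1/h)$ quantiles for each. This gives

$$E\eta\le K(h^{1/2}+h^{-2k-1}\ell^{-1/56}).$$

Taking $h$ to be a small power of $1/\ell$ yields $\eta=O_p(\ell^{-c})=o_p(\varepsilon)$.

Conditionally on $A$, a grid of quantiles shows in the same way that the empirical distribution function of the $V_j$ is uniformly within $o_p(\varepsilon)$ of $F_{\hat w}$. Hence

$$F_{\hat w}(V_{(r)})=\hat\gamma+o_p(\varepsilon),\qquad F_{\hat w}(V_{(r+d)})=\hat\gamma+\beta+o_p(\varepsilon).\tag{A.15}$$

By (A.2), both $D$ and $W(\hat\theta)$ are at most $H_*+o_p(1)$. By (A.15), Lemma A.1(d) and the definition of $H_*$, also $D\ge H_*-o_p(1)$. Thus $D/(2\delta C)\to1$ in probability.

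**Step 2: the random sample sizes.** This step adapts the argument of Anscombe (1952). If $\ell/\nu\to0$, put $\theta^\circ=\hat\theta$ and $l_0=\ell+3$. Under (A-iii), put $\theta^\circ=\theta^*$ and $l_0=2$; then $\hat\theta-\theta^\circ\to0$ in probability by (A.8). Let

$$t^\circ=\max\{C,\ m/\min_iw_i^\circ\},\qquad n_i=\lceil t^\circ w_i^\circ\rceil\ge m.$$

In both cases these quantities depend only on observations with $l\le l_0$, and $l_0/m\to0$. The ratios $\hat w_i/w_i^\circ$, $t/t^\circ$ and $N_i/n_i$ tend to 1 in probability.

Write $T-\mu=\sum_ib_iN_i^{-1}\sum_{l\le N_i}g_{il}e_{il}$. Here $g_{il}=1$ for $l\ge3$, $g_{i1},g_{i2}\in[0,2]$, and $N_i^{-2}\sum_lg_{il}^2=1/(t\hat w_i)$. With $V_0=t\|T-\mu\|^2$, we have exactly

$$V_0-\mathrm{tr}\Sigma_{\hat w}=\sum_{i,j}\frac{tb_ib_j}{N_iN_j}\sum_{l\le N_i}\sum_{l'\le N_j}g_{il}g_{jl'}\{e_{il}^Te_{jl'}-E(e_{il}^Te_{jl'})\}.\tag{A.16}$$

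Put $\rho_{ij}=(n_in_j)^{1/2}\{\mathrm{tr}(\Sigma_i^2)\mathrm{tr}(\Sigma_j^2)\}^{1/4}$. By (A.1), $t^\circ|b_ib_j|\rho_{ij}/(n_in_j)\le\sigma_{w^\circ}=O_p(1)$. It is therefore enough to evaluate each inner double sum up to $o_p(\rho_{ij})$. The maximal inequalities below are applied conditionally on the observations with $l\le l_0$.

- The terms with $(i,l)=(j,l')$ sum to $O_p(\rho_{ii}m^{-1/2})$, by (A-ii) and Kolmogorov's inequality.
- The other terms with $l,l'\le l_0$ sum to $O_p(\rho_{ij}l_0/m)$, by their second moments.
- The terms with exactly one index at most $l_0$ sum to $O_p\{\rho_{ij}(l_0/m)^{1/2}\}$, by Kolmogorov's inequality.
- The remaining terms form a martingale in the upper limit of summation when $i=j$, and in each upper limit when $i\ne j$. Let the limits vary within factors $1\pm a$ of $n_i$ and $n_j$. By Doob's inequality, applied twice if $i\neq j$, the largest change has conditional $L^2$ norm at most $K(a+1/m)^{1/2}\rho_{ij}$. Since $a$ is arbitrary, we may replace $N_i,N_j$ by $n_i,n_j$. The resulting sum is $O_p(\rho_{ij})$.

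Thus (A.16) equals $X+o_p(1)$, where

$$X=S(Y)-\mathrm{tr}\Sigma_{w'},\qquad Y=\sqrt{t^\circ}\sum_i\frac{b_i}{n_i}\sum_{l_0<l\le n_i}e_{il},\qquad w_i'=\frac{n_i^2}{t^\circ(n_i-l_0)}.$$

The definitions of $\Sigma_w$, $X_w$ and $G$ extend to the positive vector $w'$.

**Step 3: coverage.** Since $w_i'/\hat w_i\to1$, the Gaussian forms $X_{w'}$ and $X_{\hat w}$ differ by $o_p(1)$ in $L^2(z)$. Lemma A.1(b) then gives $F_{\hat w}(V_0)=G(w',X)+o_p(1)$.

Apply Lemma A.5 with $\Delta=1/(m-l_0)$. It shows that $G(w',X)$ is asymptotically uniform on $(0,1)$, conditionally on the observations with $l\le l_0$. These observations determine $\gamma^\circ$, and $\hat\gamma-\gamma^\circ\to0$. By (A.15),

$$P(V_{(r)}\le V_0\le V_{(r+d)})\to\beta,$$

which proves the first claim.

Under (A-iv), (A.11) and (A.15) give $P(D<2\delta t_0)\to0$. So with probability tending to one, $t=D/(2\delta)$ and the last event coincides with $\{\mu\in R\}$. Since $t\ge m\to\infty$, both remaining claims follow. □

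**Proof of Corollary 3.1.** Condition (A-iii) holds for large $p$, and (A-iv) holds by (3.4). Also $\ell\to\infty$ and $C\le K\max_i\tau_i/\delta=O(\ell)$. Apply Theorems 3.1, 3.3 and 3.4. □
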